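# Optimal Fluctuations in Support Estimation for Quadratically Vanishing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sample of size $n$ from a density $f$ on $\mathbb R^d$, $d\ge2$, that vanishes quadratically at the smooth boundary of its support. Biau, Cadre, Mason and Pelletier proved central limit theorems for the error and the vacancy of the union-of-balls support estimator. We determine how far these fluctuations can be reduced by an arbitrary estimator of the same accuracy.

We work over a regularity class in which the boundary has area at most $P$ and $\sqrt f$ has inward slope at least $k$. Among estimators with maximal risk at most $h_n$, the minimax value of the sum of the standard deviations of the missed and excess volumes is asymptotic to $(P/k)(24nh_n)^{-1/2}$, provided $h_n\to0$ and $nh_n^{d+2}/\ln n\to\infty$. When $nr_n^d\to\infty$ and $nr_n^{d+1}\to0$, the union of balls of radius $r_n$ exceeds this value by an explicit factor between $1.82$ and $2.35$. We also show that, under the assumptions of the two central limit theorems, no equally accurate estimator can improve the order of the normalization in both. Such an improvement becomes possible if the Hessian of $f$ is Hölder continuous, and we find the optimal exponent.

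*Index Terms* — Support estimation, Minimax lower bound, Exact constant, Bias–variance trade-off, Vacancy.

*AMS Classification:* 62G05, 62G20, 62C20.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent with a common unknown density $f$ on $\mathbb R^d$, $d\geq2$, whose support $S_f$ is compact. An estimator $\hat S_n$ of $S_f$ makes two kinds of error. With $\lambda$ denoting Lebesgue measure, they are measured by the *vacancy* and the *excess*

$$V_n=\lambda(S_f\setminus\hat S_n),\qquad W_n=\lambda(\hat S_n\setminus S_f).$$

The total error is $L_n=V_n+W_n=\lambda(\hat S_n\triangle S_f)$, and its expectation is the risk.

The classical estimator, due to Devroye and Wise (1980), is the union of closed balls

$$S_n=\bigcup_{i=1}^n\mathcal B(X_i,r_n).\tag{1.1}$$

Assume that $f$ vanishes quadratically at a smooth boundary. For suitable radii, Biau, Cadre, and Pelletier (2008) found the risk of $S_n$ to be of order $(nr_n^d)^{-1/2}$. Biau, Cadre, Mason, and Pelletier (2009), hereafter BCMP, then proved that both

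$$\Big(\frac n{r_n^d}\Big)^{1/4}(L_n-\mathbb EL_n)\quad\text{and}\quad\Big(\frac n{r_n^d}\Big)^{1/4}(V_n-\mathbb EV_n)\tag{1.2}$$

are asymptotically normal if $nr_n^d/(\ln n)^{4/3}\to\infty$ and $nr_n^{d+1}\to0$.

Read together, these results say that the product of the risk and the asymptotic variance has order $1/n$, whichever admissible radius is used. We show that this trade-off binds every estimator, and we compute its exact constant. Over the class of densities defined in Subsection 2.1, and for $h_n\to0$ with $nh_n^{d+2}/\ln n\to\infty$, the best estimators with maximal risk at most $h_n$ satisfy

$$\sup_f\big(\operatorname{sd}_fV_n+\operatorname{sd}_fW_n\big)^2\sim\frac{A^2}{24\,nh_n}.$$

Here $\operatorname{sd}$ is the standard deviation and $A$ is an explicit constant of the class. For estimators that must stay inside the support, $24$ is replaced by $12$. It follows that, in the range of radii considered by BCMP, the worst-case fluctuations of (1.1) can be divided by an explicit number between $1.82$ and $2.35$ without increasing the maximal risk, and by no larger number.

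Since (1.2) concerns one density at a time, we also prove a converse that assumes neither uniformity nor moments. If an estimator has error $O_{\mathbb P}((nr_n^d)^{-1/2})$ at every density allowed by BCMP, it cannot satisfy both limit theorems at all these densities with a normalization of larger order. If the Hessian of $f$ is Lipschitz near the boundary, the critical normalization increases from $(n/r_n^d)^{1/4}$ to $(n^3/r_n^d)^{1/8}$.

Earlier work on fluctuations treats particular random sets: see Hall (1985) and Goldstein and Penrose (2010) for unions of balls, Mason and Polonik (2009) for kernel level sets, and Yukich (2015) for Voronoi approximations. The lower bounds of Härdle, Park, and Tsybakov (1995), Patschkowski and Rohde (2016), and, for the volume, Arias-Castro, Pateiro-López, and Rodríguez-Casal (2019) apply to all estimators. However, they concern the size of the error and not its fluctuations.

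Closest in method are the bias–variance bounds of Low (1995), for linear functionals in Gaussian white noise, and of Derumigny and Schmidt-Hieber (2023), whose examples include the order of the trade-off at a sharp support boundary. From these works we take the idea of bounding the change of an expectation along a path of distributions. Our contributions to the exact constant are an extremal path for the present nonconvex model, a nonlinear volume estimate that matches it, and a construction that turns this estimate into a set without adding fluctuations. To our knowledge, the fluctuations of the vacancy and excess of arbitrary support estimators have not been bounded below before.

Section 2 gives the assumptions and the theorems, and Section 3 the proofs. Geometric estimates are collected in the Appendix.

## 2 Optimal fluctuations of $V_n$ and $W_n$

### 2.1 Notation and assumptions

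An estimator is a Borel set $\hat S_n$ whose indicator is jointly measurable in the point and the sample. We measure its fluctuations by

$$\Sigma_f(\hat S_n)=\operatorname{sd}_fV_n+\operatorname{sd}_fW_n.$$

This criterion controls both variables in (1.2), and is controlled by them, since

$$\max(\operatorname{sd}_fL_n,\operatorname{sd}_fV_n)\le\Sigma_f(\hat S_n)\le\operatorname{sd}_fL_n+2\operatorname{sd}_fV_n.$$

We write $\omega_d=\lambda(\mathcal B(0,1))$, $v_\sigma$ for surface measure on $\partial S_f$, and $e_p$ for the inward unit normal at $p\in\partial S_f$. The *depth* $t(x)$ is the signed distance from $x$ to $\partial S_f$, positive inside. The first set of assumptions restates those of BCMP.

**Assumption Set 1**

(a) $S_f$ is compact and $\partial S_f$ is a smooth hypersurface. The set $\{f>0\}$ is connected and equals the interior of $S_f$.

(b) $f$ is $\mathcal C^1$ on $\mathbb R^d$, and $\mathcal C^2$ at the interior points of $S_f$ near $\partial S_f$.

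(c) For some $\rho_f>0$, the maps $u\mapsto f(p+ue_p)$ are $\mathcal C^2$ on $[0,\rho_f]$. Their second derivatives $D^2_{e_p}f$ lie between two positive constants that do not depend on $(p,u)$.

Let $\mathcal A_0$ be the class of these densities. For $0<s\le1$, let $\mathcal A_s$ consist of those $f\in\mathcal A_0$ whose Hessian is $s$-Hölder on $\{0<t<\rho_f\}$ for some $\rho_f>0$. Put

$$A_f=\int_{\partial S_f}\Big(\tfrac12D^2_{e_p}f(p)\Big)^{-1/2}v_\sigma(\mathrm dp).$$

Minimax statements require some uniformity. Fix positive constants $P,k,\rho,M$.

**Assumption Set 2**

(a) $v_\sigma(\partial S_f)\le P$, and $\partial S_f$ has a tubular neighborhood of radius $\rho$.

(b) $\|\nabla f\|\le M$ on $\mathbb R^d$.

(c) $\frac{\partial}{\partial u}\sqrt{f(p+ue_p)}\ge k$ for $p\in\partial S_f$ and $0<u<\rho$, and $\sqrt f\ge k\rho$ on $\{t\ge\rho\}$.

Let $\mathcal F$ be the class of densities satisfying both sets of assumptions, and put

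$$A=P/k.$$

No uniform bound on second derivatives is imposed in $\mathcal F$. Every $f\in\mathcal A_0$ satisfies Assumption Set 2 for some choice of the four constants.

To ensure that $P$ and $k$ are the active constraints, we assume throughout that $\rho$ is small enough, and then $M$ large enough, for the following *reference density* $f_0$ to exist. It is radial, its support is the ball $\mathcal B(0,R_0)$ of surface area $P$, and $R_0>2\rho$. It is smooth inside this ball, and

$$\sqrt{f_0}=kt\ \text{ on }\{0\le t\le2\rho\},\qquad\sqrt{f_0}\ge2k\rho\ \text{ on }\{t\ge2\rho\},\qquad\sup\|\nabla f_0\|<M.$$

Thus $A=A_{f_0}=\max_{f\in\mathcal F}A_f$.

### 2.2 Main results

For $h>0$, define

$$\Sigma_n^*(h)=\inf\Big\{\sup_{f\in\mathcal F}\Sigma_f(\hat S_n)\ :\ \sup_{f\in\mathcal F}\mathbb E_fL_n\le h\Big\},$$

where the infimum runs over all estimators. Let $\Sigma_n^{\rm in}(h)$ be the same infimum restricted to *inner* estimators, that is, those with $W_n=0$ almost surely for all $f\in\mathcal F$. We consider risk levels such that

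$$h_n\to0\qquad\text{and}\qquad nh_n^{d+2}/\ln n\to\infty.\tag{2.1}$$

**Theorem 2.1** *If (2.1) holds, then*

$$nh_n\,\Sigma_n^*(h_n)^2\to\frac{A^2}{24}\qquad\text{and}\qquad nh_n\,\Sigma^{\rm in}_n(h_n)^2\to\frac{A^2}{12}.$$

*The corresponding lower bounds require only $h_n\to0$.*

To compare with the union of balls, let $\beta(u)=\lambda(\mathcal B(0,1)\cap\mathcal B(2u,1))/\omega_d$ and

$$K_d=\frac\pi4\,\frac{2^d}{\omega_d}\int_{\mathcal B(0,1)}\Big[(2-\beta(u))^{-1/2}-2^{-1/2}\Big]\mathrm du.$$

**Theorem 2.2** *Suppose that $nr_n^d\to\infty$ and $nr_n^{d+1}\to0$, and let $h_n$ be the maximal risk of $S_n$ over $\mathcal F$. Then $h_n\sim\frac{\sqrt\pi}2A(n\omega_dr_n^d)^{-1/2}$, condition (2.1) holds, and*

$$\frac{\sup_{f\in\mathcal F}\Sigma_f(S_n)}{\Sigma_n^*(h_n)}\to\sqrt{24K_d}.$$

*For every $d\ge2$, $1.82<\sqrt{24K_d}<2.35$.*

The last theorem deals with fixed densities.

**Theorem 2.3** *Let $0\le s\le1$ and suppose that (2.1) holds.*

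*(i) Let $(a_n)$ be a positive sequence and $(\hat S_n)$ a sequence of estimators. Suppose that, for every $f\in\mathcal A_s$, there are constants $c_n(f)$ and $c_n'(f)$ such that*

$$L_n/h_n,\qquad a_n(L_n-c_n(f)),\qquad a_n(V_n-c'_n(f))$$

*are bounded in probability. Then*

$$a_n=O\Big(\big(nh_n^{1/(1+s)}\big)^{1/2}\Big).$$

*(ii) Let $s>0$ and $h_n\le\tau_n=o(h_n^{1/(1+s)})$. There is a sequence of estimators such that, for every $f\in\mathcal A_s$, one has $L_n=V_n$ almost surely for large $n$, $\mathbb E_fL_n\sim h_n$, and*

$$\sqrt{n\tau_n}\,(L_n-\mathbb E_fL_n)\xrightarrow{\mathcal D}\mathcal N\big(0,\tfrac58A_f\big).$$

**Remark 2.1** *Take $h_n=(nr_n^d)^{-1/2}$, with $r_n$ as in BCMP. For $s=0$, the bound in (i) is $(n/r_n^d)^{1/4}$, which is the normalization in (1.2). For $s>0$, part (ii) gives a larger normalization, and attains the bound in (i) up to an arbitrarily slowly diverging factor.*

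**Remark 2.2** *The two errors have to be considered jointly. Under (2.1), there is an estimator with risk $O(h_n)$ and $\operatorname{sd}L_n=O(1/n)$, and another with risk $O(h_n)$ and $\operatorname{sd}V_n=O(1/n)$, uniformly over $\mathcal F$. They are given at the end of Subsection 3.3.*

## 3 Proofs

The link with scalar estimation is the identity

$$\lambda(\hat S_n)=\nu+W_n-V_n,\qquad\text{where }\nu=\lambda(S_f).\tag{3.1}$$

We use it in Subsection 3.1 to prove the lower bounds of Theorem 2.1. In Subsection 3.2 we construct an optimal estimate of $\nu$, and in Subsection 3.3 we turn it into a set. Theorems 2.2 and 2.3 are proved in Subsections 3.4 and 3.5.

We often omit the index $n$, which is always taken large enough. The constant $C$ may change at each occurrence. Except in Subsection 3.5, all bounds are uniform over $\mathcal F$. We use the following form of the Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1).

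**Fact 3.1** *Let $Z$ be a square-integrable symmetric function of $X_1,\dots,X_n$, and $Z'$ any square-integrable function of $X_1,\dots,X_{n-1}$. Then $\operatorname{Var}Z\le n\,\mathbb E(Z-Z')^2$.*

### 3.1 Lower bounds in Theorem 2.1

Let $\hat S_n$ have maximal risk at most $h$, where $h\to0$. Put $T=\lambda(\hat S_n)$ and $\Sigma=\sup_{\mathcal F}\Sigma_f(\hat S_n)$. We may assume that $\Sigma<\infty$. By (3.1), $\operatorname{sd}_fT\le\Sigma$ on $\mathcal F$. Set $j=1$ in the inner problem and $j=2$ in the unrestricted problem, and let

$$\Delta=3jh/P.$$

We move the boundary of the reference density inwards by $\Delta$, changing the shape of the density only in a layer of width about $\Delta$. Fix $\varepsilon>0$ and a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1+\varepsilon]$ and to $0$ on $[1+2\varepsilon,\infty)$. Write $t=R_0-\|x\|$. For $0\le\theta\le\Delta$, define

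$$g_\theta(x)=\begin{cases}k\big(t-\theta\chi(t/\Delta)\big)_+,&t\le2\rho,\\ \sqrt{f_0(x)},&t>2\rho,\end{cases}\qquad f_\theta=\frac{g_\theta^2}{\|g_\theta\|_2^2}.$$

Note that $1-C\Delta^3\le\|g_\theta\|_2^2\le1$.

We check that $f_\theta\in\mathcal F$. Its support is $\mathcal B(0,R_0-\theta)$, it is smooth and positive inside this ball, and near the boundary it is a multiple of the squared depth. This gives Assumption Set 1 and Assumption 2-(a). The function $t-\theta\chi(t/\Delta)$ has slope at least one, which gives 2-(c). Finally, $\|\nabla f_\theta\|=O(\Delta)$ in the modified layer, while $f_\theta=(1+o(1))f_0$ elsewhere. This gives 2-(b).

For $\theta<\theta'$,

$$|g_\theta-g_{\theta'}|\le k(\theta'-\theta)\mathbf 1\{\theta<t<(1+2\varepsilon)\Delta\}.$$

In a Hilbert space, $g\mapsto g/\|g\|$ is $a^{-1}$-Lipschitz on $\{\|g\|\ge a\}$. Therefore

$$\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\le(1+o(1))\,k\sqrt{P\big((1+2\varepsilon)\Delta-\theta\big)}\;(\theta'-\theta).\tag{3.2}$$

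Let $p$ and $q$ be the densities of the whole sample under $f_\theta$ and $f_{\theta'}$. Then $\mathcal H=\|\sqrt p-\sqrt q\|_2$ is at most $\sqrt n$ times the left side of (3.2). By the Cauchy–Schwarz inequality,

$$|\mathbb E_\theta T-\mathbb E_{\theta'}T|=\Big|\int(T-\mathbb E_\theta T)(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)\Big|\le\mathcal H\big(2\Sigma+|\mathbb E_\theta T-\mathbb E_{\theta'}T|\big).$$

So the left side is at most $2\Sigma\mathcal H/(1-\mathcal H)$ when $\mathcal H<1$ (compare Lemmas 2.1 and 2.3 of Derumigny and Schmidt-Hieber, 2023, arXiv version). Sum this bound over a partition of $[0,\Delta]$ and let the mesh tend to zero, with $n$ fixed. We obtain

$$|\mathbb E_0T-\mathbb E_\Delta T|\le(1+o(1))\,\frac43\,\Sigma k\sqrt{nP}\,\big((1+2\varepsilon)\Delta\big)^{3/2}.$$

On the other hand, (3.1) gives

$$\mathbb E_0T-\mathbb E_\Delta T\ge\lambda(S_{f_0})-\lambda(S_{f_\Delta})-\mathbb E_0V_n-\mathbb E_\Delta W_n\ge(1-o(1))P\Delta-jh.$$

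Since $P\Delta=3jh$, the last two displays imply

$$2jh\le(1+o(1))(1+2\varepsilon)^{3/2}\,\frac{4\Sigma\sqrt n}{3A}\,(3jh)^{3/2}.$$

Hence $nh\Sigma^2\ge(1-o(1))(1+2\varepsilon)^{-3}A^2/(12j)$, where the $o(1)$ does not depend on the estimator. Letting $\varepsilon\downarrow0$ proves both lower bounds.

### 3.2 An optimal estimate of the volume

Partition $\mathbb R^d$ into grid cubes $Q_i$ of side

$$\delta=(\ln n/n)^{1/(d+2)}.$$

Condition (2.1) means that $h\to0$ and $h/\delta\to\infty$. Let $p_i=\mathbb P(X_1\in Q_i)$ and let $N_i$ be the number of observations in $Q_i$. On $Q_i$, define

$$\bar g=\sqrt{p_i/\delta^d},\qquad\hat g=\sqrt{N_i/(n\delta^d)}.$$

A prime on a statistic indicates that $X_n$ is left out of the counts, with all normalizations unchanged. Let $D$ be the union of the cubes with $p_i>0$. By (4.2) in the Appendix, $0\le\lambda(D)-\nu\le C\delta$, and $D$ contains at most $Cn$ cubes.

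By Bernstein's inequality, $|N_i-np_i|\le\sqrt{2np_ix}+x$ with probability at least $1-2e^{-x}$. This implies $|\sqrt{N_i}-\sqrt{np_i}|\le3\sqrt x$. Take $x=10\ln n$, and note that $\ln n/(n\delta^d)=\delta^2$ and $|\sqrt{N_i}-\sqrt{N_i'}|\le1$. For an absolute constant $C_0$, the events

$$G=\{\|\hat g-\bar g\|_\infty\le C_0\delta\},\qquad G'=\{\|\hat g'-\bar g\|_\infty\le C_0\delta\}$$

therefore have probability at least $1-Cn^{-9}$. In particular, two uniformly bounded variables that differ by $O(1/n)$ on $G$ have means and standard deviations that differ by $O(1/n)$. We use this repeatedly.

Put $\bar m(u)=\lambda(D\cap\{\bar g\le u\})$, and define $\hat m$ and $\hat m'$ likewise. On $D$ we have $t\ge-\sqrt d\,\delta$ and $\bar g\ge k\min(t-\sqrt d\,\delta,\rho)$. Hence, by (4.2),

$$\bar m(u)\le Au+C(u^2+\delta),\qquad0\le u\le k\rho/4.\tag{3.3}$$

The same bound holds for $\hat m$ on $G$ and for $\hat m'$ on $G'$.

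Our basic statistic is

$$T(\tau)=\int_{\mathbb R^d}\min(1,\hat g/\tau)\,\mathrm d\lambda=\lambda(D)-\frac1\tau\int_0^\tau\hat m(u)\,\mathrm du.\tag{3.4}$$

On the cube containing $X_n$ we have $\hat g^2-\hat g'^2=1/(n\delta^d)$. Consequently,

$$0\le T(\tau)-T'(\tau)\le\frac{\mathbf 1\{\hat g'(X_n)\le\tau\}}{n\tau\,(\hat g+\hat g')(X_n)},\tag{3.5}$$

with equality on the right if $\hat g(X_n)\le\tau$.

Let $\mathbb E'$ denote conditional expectation given $X_1,\dots,X_{n-1}$. For any union $B\subset D$ of cubes, and any $\tau>0$ depending only on these observations, (3.5) yields

$$n\,\mathbb E'\big[(T(\tau)-T'(\tau))^2\mathbf 1\{X_n\in B\}\big]\le\frac1{n\tau^2}\int_{B\cap\{\hat g'\le\tau\}}Y\,\mathrm d\lambda,\tag{3.6}$$

where $Y=np_i/(\sqrt{N_i'+1}+\sqrt{N_i'})^2$ on $Q_i$. As $N_i'$ is binomial with parameters $n-1$ and $p_i$,

$$\mathbb EY\le np_i\,\mathbb E\frac1{N_i'+1}\le1,\qquad Y\le\frac{\bar g^2}{4\hat g'^2}.\tag{3.7}$$

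The optimal constant is obtained by letting the data select $\tau$ through a cubic penalty.

**Lemma 3.1** *Let $b\to0$ and $b/\delta\to\infty$. Put $\bar\tau=3b/A$, $\kappa=(\bar\tau+\delta/\bar\tau)^{1/5}$, and*

$$T_b=\min_{\kappa\bar\tau\le\tau\le\bar\tau}\Big\{T(\tau)+\frac{A\tau^3}{6\bar\tau^2}\Big\}.$$

*Then $0\le T_b\le C$ and, uniformly over $\mathcal F$:*

*(i) on $G$, $-b-o(b)\le T_b-\nu\le o(b)$;*

*(ii) on $G$, $T_b$ is within $C\delta$ of a nonrandom number depending on $n$ and $f$;*

*(iii) $nb\operatorname{Var}T_b\le A^2/12+o(1)$.*

**Proof** Note that $\kappa\to0$ and $\kappa\bar\tau\ge\delta$. Taking $\tau=\kappa\bar\tau$ shows that $T_b\le\lambda(D)+\kappa^3b/2$. On $G$, (3.3) and (3.4) give

$$T_b-\nu\ge\min_{\tau\ge0}\Big\{-\frac{A\tau}2+\frac{A\tau^3}{6\bar\tau^2}\Big\}-o(b)=-b-o(b).$$

This proves boundedness and (i). For $\delta\le\tau\le\bar\tau$, replacing $\hat g$ by $\bar g$ changes $T(\tau)$, on $G$, by at most $(C_0\delta/\tau)\,\bar m(\tau+C_0\delta)\le C\delta$. This proves (ii).

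For (iii), let $\tau'$ be the smallest minimizer in the definition of $T_b'$. Then

$$0\le T_b-T_b'\le T(\tau')-T'(\tau').$$

Let $\gamma=C(\bar\tau^2+\delta)=C\kappa^5\bar\tau$, with $C$ chosen so that $\hat m'(u)\le Au+\gamma$ on $G'$ for all $u\le\bar\tau$. We claim that, on $G'$,

$$m:=\hat m'(\tau')\le\frac{A\tau'^2}{\bar\tau}+\gamma.\tag{3.8}$$

This is immediate if $\tau'=\bar\tau$. Otherwise, the right derivative of the penalized criterion at $\tau'$ is nonnegative, which means that

$$\int_{\{\hat g'\le\tau'\}}\hat g'\,\mathrm d\lambda\le\frac{A\tau'^4}{2\bar\tau^2}.$$

Since $m-\gamma\le A\tau'$, the integral on the left equals

$$\int_0^{\tau'}(m-\hat m'(u))\,\mathrm du\ge\int_0^{\tau'}(m-\gamma-Au)_+\,\mathrm du=\frac{(m-\gamma)_+^2}{2A}.$$

This proves (3.8). As $\tau'\ge\kappa\bar\tau$, it follows that $m/\tau'^2\le(A+C\kappa^3)/\bar\tau$.

Now set $\eta=\sqrt{\delta\bar\tau}\le\kappa^{5/2}\bar\tau$ and $D_0=D\cap\{\bar g\le\eta\}$. Then $\lambda(D_0)\le C\eta$. Since $\delta/\eta\to0$, (3.7) shows that, on $G'$, $Y\le\frac14+o(1)$ throughout $D\setminus D_0$. Apply Fact 3.1, and then (3.6) with $B=D\setminus D_0$ and with $B=D_0$. We get

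$$\operatorname{Var}T_b\le\frac{A+o(1)}{4n\bar\tau}+\frac{C\eta}{n\kappa^2\bar\tau^2}+Cn^{-8}=\frac{A+o(1)}{4n\bar\tau}.$$

Substituting $\bar\tau=3b/A$ gives (iii). $\square$

### 3.3 Completion of the proof of Theorem 2.1

*Sets of prescribed volume.* Call $Q_i$ occupied if $N_i>0$. On $G$, every cube containing a point of depth at least $C_1\delta$ is occupied, for a constant $C_1=C_1(d,k)$.

Let $H^-$ be the union of the cubes $Q$ such that all cubes within distance $2\sqrt d\,\delta$ of $Q$ are occupied. Let $H^+$ be the union of the cubes within distance $C_1\delta$ of an occupied cube.

Almost surely, $H^-\subset S_f$. Indeed, a point of $H^-\setminus S_f$ would lie within $\sqrt d\,\delta$ of $S_f$. Moving it outwards along the normal by $2\sqrt d\,\delta$ would give a point whose cube is both occupied and disjoint from $S_f$. Moreover, on $G$,

$$\{t\ge C\delta\}\subset H^-\subset S_f\subset H^+\subset\{t\ge-C\delta\},$$

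so that $\lambda(H^+\setminus H^-)\le C_2\delta$ for some constant $C_2$.

Split every cube into *pixels* of side $\delta/n$. List first the pixels of $H^-$, then those of $H^+\setminus H^-$, and then the others, using a fixed order within each group. Let $H(y)$ be the union of the first $\lfloor y_+(n/\delta)^d\rfloor$ pixels. For $y_1\le y_2$ and $0\le q\le1$, form $H(y_1,y_2,q)$ by adding to $H(y_1)$ a slab of relative volume $q$ from each pixel of $H(y_2)\setminus H(y_1)$.

Suppose that $G$ holds, $0\le y_1\le\nu-C_2\delta$ and $y_2\ge\nu+C_2\delta$. Then $H(y_1)\subset H^-$ and $H^+\subset H(y_2)$. The pixels meeting $\partial S_f$ have total volume $O(1/n)$. So the errors of $H(y_1,y_2,q)$ are

$$V_n=(1-q)(\nu-y_1)+O(1/n),\qquad W_n=q(y_2-\nu)+O(1/n).\tag{3.9}$$

In the rest of this subsection, fix $0<\varepsilon<1/2$.

*Inner estimators.* Take $b=(1-2\varepsilon)h$ and $\hat S_n=H^-\cap H(T_b-\varepsilon h)$. This estimator is inner. On $G$, by Lemma 3.1 (i),

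$$V_n=\nu-T_b+\varepsilon h+O(1/n)\le(1-\varepsilon+o(1))h.$$

Its maximal risk is therefore at most $h$ for large $n$. By Lemma 3.1 (iii),

$$\limsup_{n\to\infty} nh\,\Sigma_n^{\rm in}(h)^2\le\frac{A^2}{12(1-2\varepsilon)}.\tag{3.10}$$

*Unrestricted estimators.* Centering the bias of $T_b$ allows us to double $b$. The resulting set may cross $\partial S_f$, so its volume no longer determines $V_n$ and $W_n$. We use a second, more accurate volume estimate, in such a way that its larger fluctuations cancel to first order. Put

$$b=2(1-2\varepsilon)h,\qquad b_1=\sqrt{\delta h},\qquad\tilde T=T_b+b/2,\qquad U=T_{b_1}.$$

Let $w(x)=(x^2+\varepsilon^2h^2)^{1/2}$. Its derivatives satisfy $|\dot w|\le1$, $w(x)\dot w(x)=x$ and $0\le\ddot w\le1/(\varepsilon h)$. With $x=U-\tilde T$, define

$$\hat S_n=H\Big(U-w(x),\ U+w(x),\ \tfrac12(1-\dot w(x))\Big).$$

Write $Z=\nu-\tilde T$ and $\xi=\nu-U$, so that $x=Z-\xi$. By Lemma 3.1, on $G$ we have $|Z|\le b/2+o(h)$, and $(Z,\xi)$ belongs to a nonrandom rectangle

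$$\mathcal R=[z_0-C\delta,z_0+C\delta]\times[-2b_1,2b_1].$$

Since $w\ge\varepsilon h$ and $b_1+\delta=o(h)$, (3.9) applies on $G$. Up to $O(1/n)$, it gives $V_n=\frac12(1+\dot w(x))(w(x)+\xi)$ and $W_n=\frac12(1-\dot w(x))(w(x)-\xi)$. Equivalently,

$$V_n-W_n=Z+O(1/n),\qquad L_n=F(Z,\xi)+O(1/n),\tag{3.11}$$

where $F(z,\xi)=w(z-\xi)+\xi\dot w(z-\xi)$.

By convexity, $F(Z,\xi)\le w(Z)\le|Z|+\varepsilon h$, which on $G$ is at most $(1-\varepsilon+o(1))h$. So the maximal risk is at most $h$ for large $n$.

Let $\alpha=\dot w(z_0)\in[-1,1]$. On $\mathcal R$,

$$\partial_\xi F=-\xi\ddot w(z-\xi)=O(b_1/h),\qquad\partial_zF=\dot w(z-\xi)+\xi\ddot w(z-\xi)=\alpha+O(b_1/h).$$

A function of two variables that is $\Lambda$-Lipschitz in each has standard deviation at most $\Lambda$ times the sum of their standard deviations, as one sees by introducing an independent copy of the pair. Apply this to $F(z,\xi)-\alpha z$, composed with the projection onto $\mathcal R$. By Lemma 3.1 (iii),

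$$\operatorname{sd}(L_n-\alpha Z)\le\frac{Cb_1}h(\operatorname{sd}Z+\operatorname{sd}\xi)+\frac Cn\le C\sqrt{\frac{b_1}h}\,\frac1{\sqrt{nh}}+\frac Cn=o\big((nh)^{-1/2}\big).$$

Together with (3.11), this gives

$$\operatorname{sd}V_n+\operatorname{sd}W_n\le\Big(\frac{1+\alpha}2+\frac{1-\alpha}2\Big)\operatorname{sd}Z+o\big((nh)^{-1/2}\big).$$

As $\operatorname{sd}Z=\operatorname{sd}T_b$, we conclude that

$$\limsup_{n\to\infty} nh\,\Sigma_n^*(h)^2\le\frac{A^2}{24(1-2\varepsilon)}.\tag{3.12}$$

Letting $\varepsilon\downarrow0$ in (3.10) and (3.12) completes the proof of Theorem 2.1. $\square$

For Remark 2.2, note that on $G$ the estimator $H(U-h,U+h,\frac12)$ has $L_n=h+O(1/n)$ by (3.9), while $H^+$ has $V_n=0$ and $L_n\le C_2\delta$.

### 3.4 Proof of Theorem 2.2

Put $\zeta=(n\omega_dr^d)^{-1/2}$ and $z(x)=\sqrt{f(x)}/\zeta$. The hypotheses give $\zeta\to0$, $r=o(\zeta^2)$ and $n\zeta^{2d+2}\to\infty$. In particular, any sequence of the order of $\zeta$ satisfies (2.1). What follows is a uniform version of the variance computation of BCMP.

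Let $\mu$ be the law of $X_1$, let $x\in S_f$, and let $y=x+2ru$ with $\|u\|\le1$. By Assumption 2-(b), up to errors $O(nr^{d+1})=o(1)$,

- $n\mu(\mathcal B(x,r))$ and $n\mu(\mathcal B(y,r))$ both equal $z(x)^2$;
- $n\mu(\mathcal B(x,r)\cup\mathcal B(y,r))$ equals $(2-\beta(u))z(x)^2$.

For $0\le p\le1$, we have $0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le Cn^{-1}e^{-np/2}$. Hence, with $I_x=\mathbf 1\{x\notin S_n\}$ and $z=z(x)$,

$$\mathbb EI_x=e^{-z^2}+o(1)e^{-z^2/2},$$

$$\operatorname{Cov}(I_x,I_y)=e^{-(2-\beta(u))z^2}-e^{-2z^2}+o(1)e^{-z^2/2}.$$

Also, $W_n\le Cr=o(\zeta)$. Integrating the first formula by means of (4.3) gives $h_n\sim\frac{\sqrt\pi}2A\zeta$.

Next, $\operatorname{Var}V_n$ is the integral of $\operatorname{Cov}(I_x,I_y)$ over $S_f\times S_f$. If $\|x-y\|>2r$ and the two balls have probabilities $p$ and $q$, then

$$|\operatorname{Cov}(I_x,I_y)|=(1-p)^n(1-q)^n-(1-p-q)^n\le npq\,e^{-(n-1)(p+q)}.$$

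By (4.3), such pairs contribute $O(\zeta^2/n)$. For the other pairs, dropping the restriction $y\in S_f$ changes the integral by $O(r^{d+1})$. Both terms are $o(1/(n\zeta))$, because $r^d\zeta=1/(\omega_dn\zeta)$. Using (4.3) again, including its case of equality, we obtain

$$\sup_{f\in\mathcal F}\operatorname{Var}_fV_n\sim(2r)^dA\zeta\,\frac{\sqrt\pi}2\int_{\mathcal B(0,1)}\Big[(2-\beta(u))^{-1/2}-2^{-1/2}\Big]\mathrm du\sim\frac{K_dA^2}{nh_n}.$$

Adding $X_n$ to the sample changes $W_n$ by at most $\omega_dr^d$, and only if $t(X_n)\le r$. This event has probability at most $Cr^2$. By Fact 3.1,

$$\operatorname{Var}W_n\le Cnr^{2d+2}=o(1/n).$$

Thus $nh_n\sup_{\mathcal F}\Sigma_f(S_n)^2\to K_dA^2$, and Theorem 2.1 gives the stated limit.

Finally, Fubini's theorem gives $(2^d/\omega_d)\int\beta(u)\,\mathrm du=1$. By convexity,

$$2^{-5/2}a\le(2-a)^{-1/2}-2^{-1/2}\le(1-2^{-1/2})a,\qquad0\le a\le1.$$

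Therefore

$$1.82^2<\frac{3\pi}{2\sqrt2}\le24K_d\le6\pi(1-2^{-1/2})<2.35^2.\qquad\square$$

### 3.5 Proof of Theorem 2.3

**Part (i).** We first obtain local uniformity from Baire's theorem, a device used in asymptotic statistics by, among others, Putter and van Zwet (1996).

Consider the smooth functions $\phi$ on $[0,1]$ that are constant near $1$ and satisfy $\phi(0)=\phi'(0)=0$. Let $\mathbb B$ be their closure in the Hölder space $\mathcal C^{2,s}[0,1]$, or in $\mathcal C^2[0,1]$ if $s=0$. Extend each $\phi\in\mathbb B$ by $0$ to the left and by $\phi(1)$ to the right. The set

$$\mathcal U=\{(R,\phi):2<R<3,\ \phi''(0)>0,\ \phi>0\text{ on }(0,1]\}$$

is open in $\mathbb R\times\mathbb B$, so it is a Baire space. Each of its points defines a density $f(x)\propto\phi(R-\|x\|)$ in $\mathcal A_s$, and this map is continuous into $L^1$.

Let $T_n=\lambda(\hat S_n)=\nu+L_n-2V_n$. For an integer $m\ge1$, let $E_m$ be the set of points of $\mathcal U$ such that, for all $n\ge m$,

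$$\mathbb P_f(|T_n-\lambda(S_f)|\le mh_n)\ge0.9,\qquad\sup_{c\in\mathbb R}\mathbb P_f(|T_n-c|\le m/a_n)\ge0.9.\tag{3.13}$$

The first left side is upper semicontinuous in $(R,\phi)$ and the second is continuous, so $E_m$ is closed in $\mathcal U$. By hypothesis, these sets cover $\mathcal U$. Some $E_m$ therefore contains a ball. We may take its center $(R,\phi)$ with $\phi$ smooth on $[0,1]$ and constant near $1$.

We now construct a path inside this ball. Let $\Delta=Bh_n$, with $B$ so large that $\omega_d(R^d-(R-\Delta)^d)\ge3mh_n$ for large $n$. Let $\ell=(\Delta/\varepsilon)^{1/(1+s)}$, where $0<\varepsilon<1$ is fixed below. Then $\Delta\le\ell\to0$. Take a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and set

$$\phi_\theta(u)=\phi\big(u+\theta\chi(u/\ell)\big),\qquad0\le\theta\le\Delta.$$

Since $\phi'=O(\ell)$ on $[0,2\ell]$, the chain rule gives, on $[0,1]$,

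$$\|\phi_\theta-\phi\|_{\mathcal C^2}\le C\theta/\ell,\qquad\|\phi_\theta'''-\phi'''\|_\infty\le C\theta/\ell^2.$$

By interpolation, $\|\phi_\theta-\phi\|_{\mathbb B}\le C\theta/\ell^{1+s}\le C\varepsilon$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small enough that, for large $n$, all the points $(R-\theta,\phi_\theta)$ lie in $E_m$. Denote their densities by $f_\theta$.

With $t=R-\|x\|$, the function $\sqrt{f_\theta}$ is proportional to

$$\sqrt\phi\,\big(t-\theta+\theta\chi((t-\theta)/\ell)\big).$$

This expression does not depend on $\theta$ unless $0\le t\le2\ell$. It is Lipschitz in $\theta$, uniformly in $n$, because $\sqrt\phi$ is Lipschitz and $\theta\le\ell$. Hence

$$\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\le C\sqrt\ell\,|\theta-\theta'|.$$

We can thus choose $0=\theta_0<\dots<\theta_J=\Delta$, with $J\le1+Ch_n\sqrt{n\ell}$, so that consecutive laws of the sample are at total variation distance at most $1/2$.

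By (3.13), there are intervals $I_0,\dots,I_J$ of length $2m/a_n$ with $\mathbb P_{\theta_i}(T_n\in I_i)>0.8$. Consecutive intervals intersect, since $\mathbb P_{\theta_i}(T_n\in I_{i+1})>0.3$. Again by (3.13), $I_0$ contains a point within $mh_n$ of $\omega_dR^d$, and $I_J$ contains a point within $mh_n$ of $\omega_d(R-\Delta)^d$. Consequently,

$$3mh_n\le2mh_n+2m(J+1)/a_n.$$

It follows that $a_n\le C(\sqrt{n\ell}+1/h_n)$. By (2.1), $nh_n^3\to\infty$, so $1/h_n=O(\sqrt{n\ell})$. This proves (i).

**Part (ii).** We return to the notation of Subsections 3.2 and 3.3, and cancel the leading bias of $T(\tau)$ by classical extrapolation (Schucany, Gray, and Owen, 1971). Let

$$T^\circ=2T(\tau)-T(2\tau),\qquad\hat S_n=H^-\cap H(T^\circ-h).$$

This estimator does not involve the constants of Assumption Set 2. Fix $f\in\mathcal A_s$. The earlier estimates hold with constants depending on $f$. In particular, $W_n=0$ almost surely for large $n$.

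By the Appendix, $\sqrt f$ is Lipschitz, so $\|\bar g-\sqrt f\|_\infty\le C\delta$. Then (4.4) gives, for small $u$,

$$\bar m(u)=A_fu+O(u^{1+s}+\delta).\tag{3.14}$$

The same holds for $\hat m$ on $G$. By (3.4), on $G$,

$$T^\circ=\nu+O(\tau^{1+s}+\delta)=\nu+o(h),\qquad L_n=\nu-T^\circ+h+O(1/n).$$

Thus $\mathbb EL_n\sim h$, and it remains to prove the limit theorem for $T^\circ$.

Set $\eta=\sqrt{\delta\tau}$ and, for $u\in\{\tau,2\tau\}$,

$$\psi_u=\frac{\mathbf 1\{\eta<\bar g\le u\}}{2nu\,\bar g}.$$

Note that $n\mathbb E\psi_u(X_1)^2=O(1/(n\tau))$. We compare $\psi_u(X_n)$ with $T(u)-T'(u)$ on $G\cap G'$, using (3.5).

- If $\eta<\bar g(X_n)<u-C_0\delta$, their ratio tends to one uniformly.
- If $\bar g(X_n)>u+C_0\delta$, both vanish.
- The remaining cubes of $D$ have total volume $o(\tau)$, by (3.14). By (3.6), (3.7) and the definition of $\psi_u$, they contribute $o(1/(n\tau))$ to $n$ times the second moment of either variable.

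Fact 3.1 therefore gives

$$\operatorname{Var}\Big(T(u)-\sum_{i=1}^n\psi_u(X_i)\Big)=o\Big(\frac1{n\tau}\Big).$$

So it suffices to consider $\sum_i\psi(X_i)$, where $\psi=2\psi_\tau-\psi_{2\tau}$. By (3.14),

$$n\mathbb E\psi(X_1)^2=\frac1{4n\tau^2}\Big[\frac94\big(\bar m(\tau)-\bar m(\eta)\big)+\frac14\big(\bar m(2\tau)-\bar m(\tau)\big)\Big]\sim\frac{5A_f}{8n\tau}.$$

Furthermore, $n(\mathbb E\psi(X_1))^2=O(\tau^2/n)$ and $\sqrt{n\tau}\,\|\psi\|_\infty\le C(n\delta^3)^{-1/2}\to0$. Lindeberg's theorem completes the proof. $\square$

## 4 Appendix: Properties of the boundary layer

Under Assumption 2-(a), the principal curvatures of $\partial S_f$ are bounded by $1/\rho$ in absolute value. For an integrable function $\varphi$, the tube formula (Gray, 1990) reads

$$\int_{\{|t|\le\rho/2\}}\varphi\,\mathrm d\lambda=\int_{\partial S_f}\int_{-\rho/2}^{\rho/2}\varphi(p+ue_p)\,\Theta(p,u)\,\mathrm du\,v_\sigma(\mathrm dp),\tag{4.1}$$

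where $|\Theta(p,u)-1|\le C|u|$. The support contains a ball of radius $\rho$, and its volume is bounded by the isoperimetric inequality. Hence, uniformly over $\mathcal F$ and $0\le u\le\rho/2$,

$$\lambda\{0\le t\le u\}\le Pu+Cu^2,\qquad\lambda\{|t|\le u\}\le Cu,\qquad\omega_d\rho^d\le\lambda(S_f)\le C.\tag{4.2}$$

Next, let $\Phi$ be a fixed measurable function with $0\le\Phi(z)\le Ce^{-z^2/2}$. As $\zeta\to0$, uniformly over $\mathcal F$,

$$\int_{S_f}\Phi(\sqrt f/\zeta)\,\mathrm d\lambda\le A\zeta\int_0^\infty\Phi(z)\,\mathrm dz+O(\zeta^2),\tag{4.3}$$

with equality up to $O(\zeta^2)$ for $f=f_0$. To see this, substitute $z=\sqrt{f(p+ue_p)}/\zeta$ along each inward normal in (4.1). Assumption 2-(c) gives $\mathrm du\le(\zeta/k)\,\mathrm dz$ and $u\le\zeta z/k$, with equalities for $f_0$. The region $\{t>\rho/2\}$ contributes an exponentially small amount.

Finally, let $f\in\mathcal A_s$ with $s>0$. Its gradient vanishes on $\partial S_f$ and its Hessian is bounded nearby. So $\|\nabla f\|\le Ct\le C\sqrt f$ in the inner boundary layer, and $\sqrt f$ is Lipschitz on $\mathbb R^d$. Taylor's formula gives, uniformly in $p$,

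$$\sqrt{f(p+ue_p)}=\Big(\tfrac12D^2_{e_p}f(p)\Big)^{1/2}u\,\big(1+O(u^s)\big).$$

Inserting this in (4.1), we obtain

$$\lambda\{x\in S_f:\sqrt{f(x)}\le u\}=A_fu+O(u^{1+s})\qquad\text{as }u\downarrow0.\tag{4.4}$$
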